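\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{hp}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for a Low-Rank Strang Splitting,\\
with a Corrected Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-rank Strang splitting of Scalone and Guglielmi for stiff
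matrix differential equations. Their theorem bounds the error by
$c_0\tau^2(1+|\log\tau|)+c_1\delta+c_2\tau\eps$, where $\tau$ is the step size,
$\delta$ the initial error and $\eps$ the size of the normal component of the
nonlinearity. A $2\times2$ example shows that this is false: the last term must
be $c_2\eps$. We give a short proof of the corrected bound under their
smoothing, regularity and compatibility assumptions, for $\delta$ and $\eps$
small relative to the neighborhood on which the nonlinearity is controlled. If
$\eps$ bounds the normal component at all matrices of the given rank near the
solution, the logarithm can be removed. The constants and the step size
threshold then depend on regularity bounds, but not otherwise on the stiffness,
and not on small singular values. If $\eps$ bounds it only along the projected
trajectory, the corrected bound still holds, but the threshold must depend on
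the particular problem.
\end{abstract}

\section*{Introduction}

This note concerns the low-rank time integration of
\begin{equation}\label{eq}
\dot X(t)=AX(t)+X(t)A^*+G(t,X(t)),\qquad X(0)=X^0,\qquad 0\le t\le T,
\end{equation}
where $X(t)\in\C^{m\times m}$, the constant matrix $A$ carries the stiffness,
and $G$ is smooth and non-stiff. Spatial discretizations of semilinear
parabolic problems are the standard example.

Dynamical low-rank approximation \cite{KL} replaces $X(t)$ by a matrix of rank
$r$. For non-stiff problems, error bounds that are insensitive to small singular
values are known for projector splitting \cite{KLW,ZH}, for projection methods
\cite{KV}, and for basis-update and Galerkin (BUG) integrators
\cite{CKL,BUG2,HKS}. Ostermann, Piazzola and Walach \cite{OPW} reached the stiff
problem \eqref{eq} through a Lie--Trotter splitting, and randomized splitting
schemes appear in \cite{WZG}. Scalone and Guglielmi \cite{SG} combined Strang
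splitting with the midpoint BUG method of \cite{BUG2}. Their Theorem~1 asserts
the global error bound
\begin{equation}\label{printed}
c_0\tau^2(1+|\log\tau|)+c_1\delta+c_2\tau\eps ,
\end{equation}
where $\delta$ is the initial error and $\eps$ bounds the component of $G$
normal to the rank-$r$ manifold.

That statement cannot be proved as printed, because it is false. For $\delta=0$
it would make rank-$r$ matrices converge to a solution of higher rank
(Section~\ref{ex1}). The slip is in \cite[Proposition~2]{SG}: local errors of
size $\tau(\tau^2+\eps)$ add up to $\tau^2+\eps$, not to $\tau^2+\tau\eps$. We
prove the theorem with $c_2\eps$ in place of $c_2\tau\eps$. We also make
explicit that $\delta$ and $\eps$ must be small relative to the neighborhood in
which $G$ is controlled. When the normal component is bounded throughout that
neighborhood, as the BUG estimate quoted in \cite{SG} requires, we obtain a
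bound without the logarithm.

The argument in \cite{SG} splits the error into three parts, expands the local
error of the full-rank Strang method, and imports the local error theorem of
\cite{BUG2}. That theorem rests in turn on the first-order analysis of
\cite{CKL} and, for the truncation, on \cite{KV}. We use none of these results.
Instead we show that the nonlinear substep adds $\tau G(t,X(t))$, evaluated on
the \emph{exact} solution at the midpoint of the step, up to a small remainder.
The scheme is thus a perturbed midpoint rule for the variation-of-constants
integral, and a single error recursion suffices. The rank is handled by one
observation: \emph{the distance of any Galerkin flow from the matrices of rank
at most $r$ satisfies $\dot d\le Ld+\eps$}, where $L$ is the Lipschitz constant
of $G$. This controls both the truncation and the normal component at the
intermediate rank $2r$, for which \cite{BUG2} makes a separate assumption.

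Several ingredients are borrowed. Treating splitting errors as quadrature
errors, with the help of parabolic smoothing, is standard \cite{FOS,EO,BV}. That
the final BUG bases reproduce the tangential part of the midpoint slope is the
key relation of \cite{BUG2}. Differentiating the distance to a set is the
classical device for flow invariance \cite{Br}. For the exact flow, bounds of
order $\tau\eps$ on the distance to low rank are obtained with comparison
matrices in \cite{KV,ZH}.

Section~\ref{method} describes the scheme, Section~\ref{analysis} states and
proves the theorem, and Section~\ref{examples} contains two counterexamples.

\section{The low-rank splitting scheme}\label{method}

\subsection{The splitting}

We use the Frobenius inner product and norm, and the induced operator norm. Put
\[
\A Z=AZ+ZA^*,\qquad E(t)Z=\ee^{t\A}Z=\ee^{tA}Z\ee^{tA^*},
\]
and let $h=\tau/2$, $t_k=k\tau$, $t_{k+1/2}=t_k+h$ and $I_k=[t_k,t_{k+1}]$. The
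scheme starts from a rank-$r$ matrix $Y^0$ with $\|X^0-Y^0\|\le\delta$. One step
reads
\begin{equation}\label{scheme}
Z=E(h)Y^k,\qquad Z\mapsto Z^+,\qquad Y^{k+1}=E(h)Z^+,
\end{equation}
where $Z\mapsto Z^+$ is a midpoint BUG step for $\dot W=G(t,W)$ on $I_k$. The
map $E(h)$ preserves the rank.

Let $\M$ be the manifold of rank-$r$ matrices, and let $[W]_r$ be a truncated
SVD of $W$, that is, a nearest matrix of rank at most $r$. For orthogonal
projectors $P,Q$ on $\C^m$ and any matrix $F$,
\begin{equation}\label{split}
F=(FQ+PF-PFQ)+(I-P)F(I-Q).
\end{equation}
If $P$ and $Q$ project onto $\ran W$ and $\ran W^*$ for some $W\in\M$, the first
term is the orthogonal projection $\PT(W)F$ onto the tangent space at $W$, and
the second is the normal component.

\subsection{The midpoint BUG step}

It is convenient to write the method of \cite{BUG2} with projectors instead of
bases. If $PZQ=Z$, the \emph{Galerkin flow} of the pair $(P,Q)$ is the solution
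of
\[
\dot W(t)=P\,G(t,W(t))\,Q,\qquad W(t_k)=Z .
\]
It satisfies $PW(t)Q=W(t)$. Write $Z=USV^*$, where $U$ and $V$ have $r$
orthonormal columns and $S$ may be singular. Set $P_0=UU^*$, $Q_0=VV^*$ and
$t_*=t_{k+1/2}$.
\begin{enumerate}
\item \textbf{Basis update.} Let $Z_K$ and $Z_L$ be the flows of $(I,Q_0)$ and
$(P_0,I)$; these are the K- and L-steps. Let $\wh P$ and $\wh Q$ be the
orthogonal projectors onto $\ran P_0+\ran Z_K(t_*)$ and
$\ran Q_0+\ran Z_L(t_*)^*$.
\item \textbf{Prediction.} Let $\wh Z$ be the flow of $(\wh P,\wh Q)$, and put
$\wh F=G(t_*,\wh Z(t_*))$. Let $\ol P$ and $\ol Q$ be the orthogonal projectors
onto $\ran\wh P+\ran(\wh F\wh Q)$ and $\ran\wh Q+\ran(\wh F^*\wh P)$.
\item \textbf{Correction and truncation.} Let $\ol Z$ be the flow of
$(\ol P,\ol Q)$, and put $Z^+=[\ol Z(t_{k+1})]_r$.
\end{enumerate}
As in the analyses of \cite{BUG2,SG}, these differential equations are solved
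exactly. The maps $\wh\Pi W=\wh PW\wh Q$ and $\ol\Pi W=\ol PW\ol Q$ are
orthogonal projections on $\C^{m\times m}$, and $\ran\wh\Pi\subset\ran\ol\Pi$.

\section{Convergence analysis}\label{analysis}

\subsection{The convergence theorem}

Let $X$ solve \eqref{eq} on $[0,T]$. For a given $\gamma>0$ put
\[
g(t)=G(t,X(t)),\qquad \U=\{(t,W):0\le t\le T,\ \|W-X(t)\|\le\gamma\}.
\]

\begin{hp}\label{hp}\leavevmode
\begin{enumerate}
\item[(a)] $\|E(t)\|\le\ee^{\omega t}$ and
$\|\A E(t)\|\le C_s\,\ee^{\omega t}/t$ for $t>0$. Without loss of generality,
$\omega\ge0$.
\item[(b)] $G$ is twice continuously differentiable near $\U$, in the real
sense. On $\U$ it is bounded by $B$ and Lipschitz in $W$ with constant $L$.
\item[(c)] $\|(I-\PT(W))G(t,W)\|\le\eps$ for all $(t,W)\in\U$ with $W\in\M$.
\item[(d)] $\|\A g(t)\|\le D$ for $0\le t\le T$.
\end{enumerate}
\end{hp}

We enlarge $D$ so that it also bounds $\dot X$, $\dot g$, $\ddot g$ on $[0,T]$
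and the first two derivatives of $G$ on $\U$. By compactness this is no
additional hypothesis. Uniformity over a family of discretizations does require
a uniform $D$; this is the regularity of the solution that also enters
\cite[Remark~2 and Lemma~1]{SG}.

Conditions (a), (b) and (d) are those of \cite{SG}. Condition (c) is needed for
the estimate of \cite{BUG2} that is invoked there, but \cite{SG} states it only
along one curve:
\begin{enumerate}
\item[(c$'$)] The problem $\dot Y=\A Y+\PT(Y)G(t,Y)$, $Y(0)=Y^0$, has a solution
in $\M$ on $[0,T]$, and $\|(I-\PT(Y(t)))G(t,Y(t))\|\le\eps$ on $[0,T]$, with
$\eps>0$.
\end{enumerate}
We treat both forms.

\begin{theorem}[Global error]\label{main}
Assume {\rm(a), (b)} and {\rm(d)}. There are constants $c_1,c_2$, depending only
on $\omega,L,T$, such that the following holds whenever
$c_1\delta+c_2\eps\le\gamma/4$.
\begin{enumerate}
\item[\rm(i)] Under {\rm(c)} there are $C,\tau_0>0$, depending only on
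$\omega,C_s,L,B,T,D,\gamma$, such that for $0<\tau\le\tau_0$ and $t_n\le T$
\begin{equation}\label{nolog}
\|X(t_n)-Y^n\|\le C\tau^2+c_1\delta+c_2\eps .
\end{equation}
In particular, taking $\tau_0\le\ee^{-C}$,
\begin{equation}\label{withlog}
\|X(t_n)-Y^n\|\le\tau^2(1+|\log\tau|)+c_1\delta+c_2\eps .
\end{equation}
\item[\rm(ii)] Under {\rm(c$'$)}, the bound \eqref{withlog} holds for
$0<\tau\le\tau_0$ and $t_n\le T$, with a threshold $\tau_0>0$ that may depend on
the particular problem, including $A$, $\eps$ and the singular values of $Y(t)$.
\end{enumerate}
\end{theorem}

The bound \eqref{withlog} is the corrected form of \eqref{printed}, with
$c_0=1$. The condition $c_1\delta+c_2\eps\le\gamma/4$ quantifies the
``suitable'' $\gamma$ of \cite{SG}, where the approximations are taken to remain
in a neighborhood of $X$. Some such condition is needed, since $L$ and $B$ say
nothing about $G$ outside $\U$. Section~\ref{ex2} shows that under (c$'$) alone
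the threshold cannot be uniform as in (i).

\subsection{Proofs}

Throughout, $\tau\le\tau_0\le1$ and $e_k=\|X(t_k)-Y^k\|$. The letter $c$ denotes
constants that depend only on $\omega,L,T$. The letter $C$ and the constants in
$O(\cdot)$ may also depend on $C_s,B,D$.

\subsubsection{The quadrature error}

\begin{prop}\label{quad}
Assume {\rm(a), (b)} and {\rm(d)}. Let $t_n\le T$ and $f(s)=E(t_n-s)g(s)$. Then
\[
q_n:=\int_0^{t_n}f(s)\dd s-\tau\sum_{k=0}^{n-1}f(t_{k+1/2})=O(\tau^2).
\]
\end{prop}

\begin{proof}
We have $\dot f=E(t_n-s)(\dot g-\A g)=O(1)$, so the last interval $I_{n-1}$
contributes $O(\tau^2)$. Next, $\ddot f=E(t_n-s)\ddot g+\varphi$, where
\[
\varphi=\A E(t_n-s)(\A g-2\dot g),\qquad
\dot\varphi=\A^2E(t_n-s)(3\dot g-\A g)-2\A E(t_n-s)\ddot g .
\]
Since $\A^2E(t)=(\A E(t/2))^2$, condition (a) gives
$\|\dot\varphi(s)\|\le C(t_n-s)^{-2}$. Hence, if $j=n-1-k\ge1$,
\[
\|\ddot f(s)-\ddot f(t_{k+1/2})\|\le C\Bigl(1+\frac1{j^2\tau}\Bigr),
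\qquad s\in I_k .
\]
The Euler--Maclaurin remainder
\[
\ell_k(f)=\int_{I_k}f(s)\dd s-\tau f(t_{k+1/2})
-\frac{\tau^2}{24}\bigl(\dot f(t_{k+1})-\dot f(t_k)\bigr)
\]
vanishes on quadratics and is bounded by
$\frac{\tau^3}{12}\max_{I_k}\|\ddot f\|$. Subtracting from $f$ its quadratic
Taylor polynomial at $t_{k+1/2}$ therefore gives
$\|\ell_k(f)\|\le C(\tau^3+\tau^2/j^2)$. These bounds sum to $O(\tau^2)$ over
$0\le k\le n-2$, and the derivative terms telescope to
$\frac{\tau^2}{24}(\dot f(t_{n-1})-\dot f(0))=O(\tau^2)$.
\end{proof}

\subsubsection{The low-rank step}

Fix a step with $e_k\le\gamma/2$, and put $g_*=g(t_*)$ and $F=G(t_*,Z)$. We
first record three expansions that do not use (c).

In the formula $X(t_*)=E(h)X(t_k)+\int_{t_k}^{t_*}E(t_*-s)g(s)\dd s$, the
integrand has derivative $E(t_*-s)(\dot g-\A g)=O(1)$ and equals $g_*$ at
$s=t_*$. Thus
\begin{equation}\label{exact}
\|X(t_*)-Z-hg_*\|\le\ee^{\omega h}e_k+O(\tau^2).
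\end{equation}
In particular $\|Z-X(t)\|\le\ee^{\omega h}\gamma/2+O(\tau)$ on $I_k$. We choose
$\tau_0$ so that $\|Z-X(t)\|+2B\tau<\gamma$ on $I_k$. Galerkin flows have speed
at most $B$ in $\U$, so they exist on $I_k$ and stay within $B\tau$ of $Z$.
Their truncations stay within $2B\tau$ of $Z$, because
$\|W-[W]_r\|\le\|W-Z\|$. Every matrix at which we evaluate $G$ is therefore at
distance less than $\gamma$ from $X(t)$.

Let $W$ be the Galerkin flow of a pair $(P,Q)$. By the chain rule its first
three derivatives are $O(1)$, and $G(t,W(t))=F+O(\tau)$. Hence
\begin{equation}\label{taylor}
W(t_*)=Z+hPFQ+O(\tau^2),\qquad
W(t_{k+1})=Z+\tau PG(t_*,W(t_*))Q+O(\tau^3).
\end{equation}
Applied to $Z_K$ and $Z_L$, the first formula gives
\[
FQ_0=\frac{Z_K(t_*)-Z}{h}+O(\tau),\qquad P_0F=\frac{Z_L(t_*)-Z}{h}+O(\tau).
\]
Both quotients lie in $\ran\wh\Pi$, and so does $P_0FQ_0$. Therefore
\begin{equation}\label{tan}
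(I-\Pi)(FQ_0+P_0F-P_0FQ_0)=O(\tau)\qquad\text{for }\Pi\in\{\wh\Pi,\ol\Pi\}.
\end{equation}

Now assume (c). Let $P,Q$ be orthogonal projectors of rank at least $r$. Then
\begin{equation}\label{normal}
\|(I-P)G(t,W)(I-Q)\|\le\eps
\quad\text{if } W=PWQ,\ \ \rank W\le r,\ \ \|W-X(t)\|<\gamma .
\end{equation}
Indeed, for $\rank W=r$ the matrix on the left is the normal component of
$G(t,W)$, multiplied by $I-P$ and $I-Q$. A matrix $W$ of lower rank is a limit
of rank-$r$ matrices $W'=PW'Q$.

\begin{lemma}[Galerkin flows stay close to rank $r$]\label{tail}
Under Assumption~\ref{hp}, if $e_k\le\gamma/2$, every Galerkin flow $W$
satisfies
\[
d(t):=\|W(t)-[W(t)]_r\|\le\tau\ee^{L\tau}\eps,\qquad t\in I_k .
\]
\end{lemma}

\begin{proof}
The function $d$ is the distance from $W(t)$ to the matrices of rank at most
$r$. It is thus Lipschitz, and $d(t_k)=0$. By Gronwall's inequality it suffices
to show $\dot d\le Ld+\eps$ at every interior point $t$ where $d$ is
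differentiable.

If $d(t)=0$, then $t$ is a minimum and $\dot d(t)=0$. Otherwise $W_r=[W(t)]_r$
has rank exactly $r$. The SVD shows that $N=W(t)-W_r$ is normal to $\M$ at
$W_r$, and that $PNQ=N$, where $(P,Q)$ is the pair defining the flow. The
function $s\mapsto\|W(s)-W_r\|-d(s)$ is nonnegative and vanishes at $s=t$, so
its derivative vanishes there. Consequently,
\begin{align*}
d\,\dot d&=\re\langle N,PG(t,W)Q\rangle=\re\langle N,G(t,W)\rangle\\
&=\re\langle N,G(t,W)-G(t,W_r)\rangle
 +\re\langle N,(I-\PT(W_r))G(t,W_r)\rangle\le d\,(Ld+\eps).\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{step}
Under Assumption~\ref{hp}, if $e_k\le\gamma/2$, then $R_k:=Z^+-Z-\tau g_*$
satisfies
\[
\|R_k\|\le c\,\tau(e_k+\eps)+C\tau^3 .
\]
\end{prop}

\begin{proof}
By \eqref{split}, \eqref{tan} and \eqref{normal}, we have
$\|F-\Pi F\|\le\eps+O(\tau)$ for $\Pi\in\{\wh\Pi,\ol\Pi\}$. By \eqref{exact},
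$\|F-g_*\|\le L\|Z-X(t_*)\|\le ce_k+O(\tau)$. For $W\in\{\wh Z,\ol Z\}$ and the
corresponding $\Pi$, formula \eqref{taylor} gives
\[
W(t_*)-X(t_*)=\bigl(Z+hg_*-X(t_*)\bigr)+h(F-g_*)+h(\Pi F-F)+O(\tau^2),
\]
which has norm at most $\eta:=ce_k+\tau\eps+C\tau^2$. So both $\wh F$ and
$\ol F:=G(t_*,\ol Z(t_*))$ are within $L\eta$ of $g_*$.

By construction, $\ran\ol\Pi$ contains $\wh F\wh Q$, $\wh P\wh F$ and
$\wh P\wh F\wh Q$. Hence \eqref{split} yields
\[
\|\wh F-\ol\Pi\wh F\|\le\nu_k:=\|(I-\wh P)\wh F(I-\wh Q)\| .
\]
It follows that
$\|\ol\Pi\,\ol F-g_*\|\le\|\ol F-\wh F\|+\nu_k+\|\wh F-g_*\|\le3L\eta+\nu_k$.
The second formula in \eqref{taylor} now gives
\begin{equation}\label{untrunc}
\|\ol Z(t_{k+1})-Z-\tau g_*\|\le c\,\tau(e_k+\tau\eps+\nu_k)+C\tau^3 .
\end{equation}
It remains to apply Lemma~\ref{tail} twice. For the flow $\wh Z$, together with
\eqref{normal} at $[\wh Z(t_*)]_r$, it gives
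$\nu_k\le\eps+L\tau\ee^{L\tau}\eps\le c\eps$. For the flow $\ol Z$ it gives
$\|Z^+-\ol Z(t_{k+1})\|\le c\tau\eps$.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}(i)}

\begin{proof}
Suppose that $e_0,\dots,e_{n-1}\le\gamma/2$. By \eqref{scheme},
\[
Y^{k+1}=E(\tau)Y^k+E(h)\bigl(\tau g(t_{k+1/2})+R_k\bigr).
\]
We solve this recursion and subtract the result from the variation-of-constants
formula for $X$. For $j\le n$ this gives
\[
X(t_j)-Y^j=E(t_j)(X^0-Y^0)+q_j-\sum_{k<j}E(t_j-t_{k+1/2})R_k .
\]
By Propositions~\ref{quad} and~\ref{step},
\[
e_j\le c(\delta+\eps)+C\tau^2+c\,\tau\sum_{k<j}e_k,\qquad j\le n,
\]
and the discrete Gronwall inequality gives \eqref{nolog}, with $c_1\ge1$. If
$C\tau_0^2\le\gamma/4$, then $e_n\le\gamma/2$. Since
$e_0\le\delta\le\gamma/4$, induction on $n$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}(ii)}

Here the threshold may depend on the problem, so first-order consistency is
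enough. We use one standard fact \cite{AM}: the nearest-point projection onto a
smooth embedded submanifold of a Euclidean space is smooth near the submanifold,
and its derivative at a point of the submanifold is the orthogonal projection
onto the tangent space. Near $\M$ this map is $[\,\cdot\,]_r$.

\begin{proof}
As long as $(t,Y(t))\in\U$, variation of constants and Gronwall's inequality
give $\|X(t)-Y(t)\|\le\ee^{(\omega+L)T}(\delta+T\eps)$. Enlarge $c_1$ and $c_2$
so that this is at most $c_1\delta+(c_2-1)\eps\le\gamma/4$. The estimate then
holds on all of $[0,T]$. It suffices to prove $\|Y^n-Y(t_n)\|=O(\tau)$, where
from now on constants may depend on the problem, and to choose $\tau_0$ so that
this term is at most $\eps$.

Fix $\rho>0$ with $2\rho<\min\{\gamma/2,\min_t\sigma_r(Y(t))\}$. The pairs
$(t,W)$ with $\rank W\le r$ and $\|W-Y(t)\|\le2\rho$ form a compact subset of
$\U\cap([0,T]\times\M)$. On it, $H(t,W)=\A W+\PT(W)G(t,W)$ is Lipschitz.

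Suppose that $\|Y^k-Y(t_k)\|\le\rho$. Then $e_k\le\gamma/2$, so \eqref{taylor}
and \eqref{tan} apply, and $(t_*,Z)$ lies in this compact set for small $\tau$.
Because $\ran P_0\subset\ran\ol P$ and $\ran Q_0\subset\ran\ol Q$, the
projections $\PT(Z)$ and $\ol\Pi$ commute. Thus \eqref{tan} gives
$\PT(Z)\ol\Pi F=\PT(Z)F+O(\tau)$, and
\[
Z^+=[Z+\tau\ol\Pi F+O(\tau^2)]_r=Z+\tau\PT(Z)F+O(\tau^2).
\]
With $E(h)=I+h\A+O(\tau^2)$ we obtain $Y^{k+1}=Y^k+\tau H(t_k,Y^k)+O(\tau^2)$.
The values $Y(t_k)$ satisfy the same relation, since $\dot Y=H(t,Y)$. The
discrete Gronwall inequality gives $\|Y^n-Y(t_n)\|=O(\tau)$. For small $\tau$
this is at most $\rho$, which closes the induction.
\end{proof}

\subsection*{Further remarks}

\begin{remark}
A term $\tau\eps$ does occur for the rank-adaptive scheme, together with two
others. Suppose that each truncation discards at most $\theta$ in norm, and that
(c) holds for every rank that $Y^k$ takes. Summing \eqref{untrunc} as in the
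proof of (i) gives
\[
e_n\le C\tau^2+c\Bigl(\delta+\tau\eps+\max_{k<n}\nu_k+\theta/\tau\Bigr),
\]
as long as the right-hand side is at most $\gamma/2$. This is the stiff
counterpart of \cite[Theorem~2]{BUG2}. At fixed rank the last two terms are
$O(\eps)$, and they cannot be dropped.
\end{remark}

\begin{remark}
The proofs use only that the ranges of $\wh P,\wh Q,\ol P,\ol Q$ \emph{contain}
the spaces listed in Section~\ref{method}. Theorem~\ref{main} therefore also
covers QR factorizations that add columns to rank-deficient bases.
\end{remark}

\section{Two counterexamples}\label{examples}

In both examples $m=2$, $r=1$, $A=0$, $T=1$, $\tau=1/n$ and $\delta=0$, and $G$
does not depend on $W$. Thus (a), (b) and (d) hold with $\omega=L=0$ and any
$\gamma$.

\subsection{The term $\eps$ cannot be replaced by $\tau\eps$}\label{ex1}

Let $0<\eps\le1$, $G\equiv\diag(0,\eps)$ and $X^0=Y^0=\diag(1,0)$. Both (c) and
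(c$'$) hold, with $Y(t)\equiv Y^0$. The matrix $X(1)=\diag(1,\eps)$ has distance
at least $\eps$ from every matrix of rank at most one. Hence
$\|X(1)-Y^n\|\ge\eps$ for all $n$, whereas \eqref{printed} tends to zero as
$n\to\infty$, whatever the constants.

\subsection{A uniform threshold needs more than (c$'$)}\label{ex2}

Let $\psi\colon\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,1/2]$
and $\psi=1$ on $[1,\infty)$. For $n\ge2$ put $\sigma=\tau^3$ and
\[
y(t)=\Bigl(\frac{\sigma^4}{\sigma+\psi(t)},\ \sigma\psi(t/\tau)+\psi(t)\Bigr)^{\!\top},
\qquad X(t)=y(t)y(t)^\top,\qquad G(t,W)=\dot X(t).
\]
Then $Y=X$ has rank one, and (c$'$) holds for every $\eps>0$. The function $y$
and its first three derivatives are bounded independently of $n$, so $B$ and $D$
are independent of $n$.

The off-diagonal entry $y_1y_2$ equals $0$ on $[0,\tau/2]$ and $\sigma^4$ on
$[\tau,1]$. So $G$ is diagonal on the closed first half of every step, and the
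projectors of Section~\ref{method} are built from these values of $G$ only. By
induction, $P_0,Q_0,\wh P,\wh Q,\ol P,\ol Q$ all equal $\diag(1,0)$, and
$Y^k=\diag(y_1(t_k)^2,0)$. Since $X_{22}(1)=(1+\sigma)^2$, the error at $t=1$ is
at least $1$. Thus \eqref{withlog} fails for arbitrarily small $\tau$ and
$\eps$, while $\omega,C_s,L,B,T,D,\gamma$ stay fixed.

\section*{Conclusion}

The convergence theorem of \cite{SG} holds once $\tau\eps$ is replaced by $\eps$
and $\delta,\eps$ are small relative to $\gamma$. The replacement is necessary.
Under the neighborhood condition (c), the time error is $O(\tau^2)$ without a
logarithm, uniformly over problems with common bounds in Assumption~\ref{hp}.
The proof consists of a quadrature estimate, a differential inequality for the
distance to low rank, a one-step estimate and one error recursion.

\begin{thebibliography}{99}

\bibitem{AM} P.-A. Absil, J. Malick, Projection-like retractions on matrix
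manifolds, SIAM J. Optim. 22 (2012), 135--158.

\bibitem{BV} G. Bertoli, G. Vilmart, Strang splitting method for semilinear
parabolic problems with inhomogeneous boundary conditions: a correction based on
the flow of the nonlinearity, arXiv:1904.08826.

\bibitem{Br} H. Brezis, On a characterization of flow-invariant sets, Comm. Pure
Appl. Math. 23 (1970), 261--263.

\bibitem{BUG2} G. Ceruti, L. Einkemmer, J. Kusch, C. Lubich, A robust
second-order low-rank BUG integrator based on the midpoint rule, BIT 64 (2024);
arXiv:2402.08607.

\bibitem{CKL} G. Ceruti, J. Kusch, C. Lubich, A rank-adaptive robust integrator
for dynamical low-rank approximation, BIT 62 (2022), 1149--1174.

\bibitem{EO} L. Einkemmer, A. Ostermann, Overcoming order reduction in
diffusion-reaction splitting. Part 1: Dirichlet boundary conditions, SIAM J.
Sci. Comput. 37 (2015), A1577--A1592.

\bibitem{FOS} E. Faou, A. Ostermann, K. Schratz, Analysis of exponential
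splitting methods for inhomogeneous parabolic equations, IMA J. Numer. Anal. 35
(2015), 161--178.

\bibitem{HKS} C. Hauck, J. Kusch, S. Schotth\"ofer, High-order robust
basis-update \& Galerkin integrators for dynamical low-rank approximation,
arXiv:2608.27749.

\bibitem{KLW} E. Kieri, C. Lubich, H. Walach, Discretized dynamical low-rank
approximation in the presence of small singular values, SIAM J. Numer. Anal. 54
(2016), 1020--1038.

\bibitem{KV} E. Kieri, B. Vandereycken, Projection methods for dynamical
low-rank approximation of high-dimensional problems, Comput. Methods Appl. Math.
19 (2019), 73--92.

\bibitem{KL} O. Koch, C. Lubich, Dynamical low-rank approximation, SIAM J.
Matrix Anal. Appl. 29 (2007), 434--454.

\bibitem{OPW} A. Ostermann, C. Piazzola, H. Walach, Convergence of a low-rank
Lie--Trotter splitting for stiff matrix differential equations, SIAM J. Numer.
Anal. 57 (2019), 1947--1966.

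\bibitem{SG} C. Scalone, N. Guglielmi, Convergence of a low-rank Strang
splitting for stiff matrix differential equations, arXiv:2602.07437.

\bibitem{WZG} Z. Wu, Y.-L. Zhao, X.-M. Gu, Splitting-based randomized dynamical
low-rank approximations for stiff matrix differential equations,
arXiv:2506.15259.

\bibitem{ZH} S. Zhang, J. Hu, Robust high-order projector-splitting integrators,
arXiv:2608.17157.

\end{thebibliography}

\end{document}
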